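# EXACT CONVERGENCE CONDITIONS FOR ASYNCHRONOUS ITERATIONS WITH FLEXIBLE COMMUNICATION FOR NONLINEAR NETWORK FLOW PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Asynchronous iterations with flexible communication are studied for the dual of the strictly convex network flow problem. The dual is assumed to have a solution, which need not be unique. Delays may be unbounded and messages may arrive out of order. Updates must not pass the nearest coordinate minimizer and must not stall. It is shown that, from any starting point, the lower and upper limits of the prices are both optimal. The starting points from which all such iterations converge are characterized exactly. For processors that update their own nodes one at a time, the assignments of nodes that guarantee convergence from every starting point are also characterized. The condition is that no group of nodes whose optimal prices are determined relative to one another, but not absolutely, be divided between processors.

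**Keywords:** Asynchronous iterations, flexible communication, unbounded delays, global convergence, nonunique dual solutions, convex network flow problems.

## 1. INTRODUCTION

We study the minimization of a separable, strictly convex cost over the flows of a network. The dual problem has one variable per node, called its price, and a price can be updated from the prices of the adjacent nodes alone. The updates can therefore be shared among processors that do not wait for each other. The question is when such a computation converges.

El Baz, Spiteri, Miellou and Gazen [ESMG96] treated this question for asynchronous iterations with flexible communication, in which processors also exchange partial updates. Their main result, Proposition 3.4 of that paper, gives monotone convergence to the least optimal price vector. It assumes that the optimal set is compact, that messages are used in the order in which they were sent, and that the updating mapping has a continuity property. Above all, it assumes that the starting point is a subsolution lying below every optimal solution.

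Other work allows arbitrary starting points at the price of other restrictions. For unbounded delays and a compact optimal set, Bertsekas and El Baz [BeE87] showed that the limit points of relaxation lie between the least and the greatest optimal solutions. This gives convergence when the solution is unique; otherwise the prices can oscillate. Multiple solutions are covered for sequential relaxation in [BHT87], and for damped relaxation with bounded delays throughout the network in [TBT90]. Asynchronous gradient and Newton type methods appear in [Elb96] and [ElE15]. The general theory of flexible communication rests on M-functions [MES98] or on contraction ([EFS05], [Elb22]), and both hypotheses exclude multiple solutions. These results do not determine which problems with multiple solutions can be solved with unbounded delays, or from which starting points.

We answer both questions for a class of iterations that contains those of [ESMG96]. Say that two nodes are in the same *cluster* if the difference of their prices is the same in all optimal solutions. A cluster is *floating* if its optimal prices are not unique. Assuming that the optimal set is nonempty, we prove the following.

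1. From any starting point $x$, the componentwise lower and upper limits of the prices are optimal. They lie between two optimal vectors $\lambda(x)\le\mu(x)$ determined by $x$ (Proposition 3.2).
2. All iterations starting from $x$ converge if and only if $\lambda(x)$ and $\mu(x)$ agree on each floating cluster with at least two nodes (Proposition 3.3). The result of [ESMG96] is a case in which $\lambda(x)=\mu(x)$.
3. Let each processor update its nodes one at a time, using the current values of its own prices. All iterations converge from all starting points if and only if no floating cluster is divided between processors (Proposition 4.1).

In particular, uniqueness is not needed for convergence with unbounded delays. For example, all our iterations converge on single destination traffic networks, where the prices of unused nodes are often not unique (Proposition 5.1).

Several ingredients come from earlier work. Comparison with subsolutions and supersolutions is used in [BeE87] and [ESMG96], and relaxation toward the nearest minimizer in [TBT90]. Treating an upper limit as a subsolution is a discrete analogue of the method of Barles and Perthame [BaP87]. Our nonconvergent iterations extend the two-variable oscillations of [BeE87] and [BeT89, Section 7.1]. The main new step shows that any oscillation must be sustained by delays inside a single floating cluster.

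Section 2 describes the problem and its optimal set. Section 3 defines the iterations and states the convergence results. Section 4 treats the assignment of nodes to processors, Section 5 gives examples, and Section 6 concludes. The main proofs are in Section 7.

## 2. THE PROBLEM

### 2.1. Problem formulation

Let $G=(N,A)$ be a connected directed graph with $n\ge2$ nodes and no loops. Each node $i$ has a supply $b_i$, with $\sum_i b_i=0$, and each arc has a cost $c_{ij}:R\to(-\infty,+\infty]$. The problem is

$$\min\sum_{(i,j)\in A}c_{ij}(f_{ij})\quad\text{subject to}\quad\sum_{(i,j)\in A}f_{ij}-\sum_{(m,i)\in A}f_{mi}=b_i,\quad i\in N.\tag{2.1}$$

**Assumption 2.1.** There is a feasible flow of finite cost. Each $c_{ij}$ is strictly convex and lower semicontinuous, and its conjugate $c^*_{ij}(t)=\sup_f\{tf-c_{ij}(f)\}$ is real valued.

These are the assumptions on (2.1) made in [BeE87] and [ESMG96]. They imply that (2.1) has a unique solution $f^*$, and that each $c^*_{ij}$ has a continuous nondecreasing derivative $\nabla c^*_{ij}$ (see [Roc70] and [BeE87]).

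### 2.2. The dual problem

The dual problem is to minimize $q(p)=\sum_{(i,j)\in A}c^*_{ij}(p_i-p_j)-\sum_i b_ip_i$ over the price vectors $p\in R^n$. A price vector determines flows $f_{ij}(p)=\nabla c^*_{ij}(p_i-p_j)$, and the gradient $g$ of $q$ has components

$$g_i(p)=\sum_{(i,j)\in A}f_{ij}(p)-\sum_{(m,i)\in A}f_{mi}(p)-b_i.$$

Thus $g_i$ is continuous, nondecreasing in $p_i$, nonincreasing in the other prices, and unchanged when a constant is added to all prices. Also $\sum_i g_i=0$. By complementary slackness, $p$ minimizes $q$ if and only if $f(p)=f^*$ (see [Roc70] and [BeE87]).

Fix a node $d$ and put $P=\{p\in R^n\mid p_d=0\}$. The optimal set is $P^*=\{p\in P\mid g(p)=0\}$.

**Assumption 2.2.** $P^*$ is nonempty.

Assumptions 2.1 and 2.2 hold throughout. We do not assume that $P^*$ is bounded.

Inequalities between vectors are componentwise. We write $\mathbf 1_S$ for the indicator vector of $S\subset N$, and $\mathbf 1$ for $\mathbf 1_N$. The vector $(t;p)$ in an argument of $g_i$ is $p$ with its $i$-th component replaced by $t$. Statements about upper bounds have mirror images for lower bounds, which are proved by reversing the inequalities.

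### 2.3. The dual optimal solution set

Let $N_i$ be the set of nodes joined to $i$ by an arc in either direction. For $j\in N_i$ put

$$\varphi_{ij}(t)=[\nabla c^*_{ij}(t)-f^*_{ij}]-[\nabla c^*_{ji}(-t)-f^*_{ji}],$$

where a bracket is omitted if its arc does not exist. This function is continuous and nondecreasing, and

$$\varphi_{ji}(-t)=-\varphi_{ij}(t),\qquad g_i(p)=\sum_{j\in N_i}\varphi_{ij}(p_i-p_j).\tag{2.2}$$

A vector $p\in P$ is optimal if and only if all the numbers $\varphi_{ij}(p_i-p_j)$ vanish. In particular each $\varphi_{ij}$ has a zero. Define $u_{ij}=\sup\{t\mid\varphi_{ij}(t)\le0\}\in(-\infty,+\infty]$. Then

$$\varphi_{ij}(t)>0\iff t>u_{ij},\qquad\varphi_{ij}(t)<0\iff -t>u_{ji},\tag{2.3}$$

and consequently

$$P^*=\{p\in P\mid p_i-p_j\le u_{ij}\text{ for all }i\in N,\ j\in N_i\}.\tag{2.4}$$

An ordered pair $(i,j)$ of adjacent nodes is *tight* at $p\in P^*$ if $p_i-p_j=u_{ij}$.

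**Definition 2.1.** Nodes $i$ and $j$ belong to the same *cluster* if $p_i-p_j$ is constant on $P^*$. A cluster is *floating* if it does not contain $d$. A pair of nodes of one cluster is *rigid* if it is tight at one point of $P^*$, and hence at all of them.

**Proposition 2.1.**

(a) For every $p\in P^*$, the clusters are the strongly connected components of the directed graph of the pairs tight at $p$. In particular, each cluster is strongly connected by its rigid pairs.

(b) If $C$ is a floating cluster, there is $p^\circ\in P^*$ such that $p^\circ+t\mathbf 1_C\in P^*$ for all sufficiently small $|t|$.

*Proof:* (a) Along a closed walk of tight pairs, the numbers $u_{ij}$ sum to zero. By (2.4), these pairs are then tight at every point of $P^*$, so the walk lies in one cluster.

Conversely, let $S$ be the set of nodes reachable from $i$ by tight pairs, including $i$, and suppose that $j\notin S$. No tight pair leaves $S$, so $p+\epsilon\mathbf 1_S$ satisfies the inequalities in (2.4) for small $\epsilon>0$. Subtracting a constant to restore $p_d=0$, we get a point of $P^*$ with a different value of $p_i-p_j$.

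(b) If $i$ and $j$ are adjacent and lie in different clusters, then $p_i-p_j<u_{ij}$ at some point of $P^*$. Choose such a point for each of these ordered pairs, and let $p^\circ$ be their average. No pair entering or leaving $C$ is tight at $p^\circ$, and $d\notin C$.

Q.E.D.

### 2.4. Subsolutions and supersolutions

A vector $p\in P$ is a *subsolution* if $g_i(p)\le0$ for all $i\ne d$. It is a *supersolution* if $g_i(p)\ge0$ for all $i\ne d$.

**Proposition 2.2.**

(a) If a supersolution $p$ and a subsolution $p'$ satisfy $p\le p'$, then both are optimal.

(b) For each $x\in P$ there are a least supersolution $U(x)\ge x$ and a greatest subsolution $L(x)\le x$.

(c) The vectors

$$\lambda(x)=U(L(x)),\qquad\mu(x)=L(U(x))\tag{2.5}$$

are optimal, and $L(x)\le\lambda(x)\le\mu(x)\le U(x)$.

*Proof:* (a) Since $\sum_ig_i=0$, we have $g_d(p)\le0\le g_d(p')$. Since $p\le p'$ and $p_d=p'_d$, we also have $g_d(p)\ge g_d(p')$. Both numbers are therefore zero, and so are all the other components of $g(p)$ and $g(p')$.

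(b) For $p^*\in P^*$ and large $t$, the vector $p^*+t\mathbf 1_{N-\{d\}}$ is a supersolution above $x$, by (2.2). The componentwise minimum of two supersolutions is a supersolution, because $g_i$ is nonincreasing in $p_j$ for $j\ne i$. The supersolutions above $x$ thus form a nonempty closed set, bounded below and stable under minima. A minimizer of $\sum_ip_i$ on this set is its least element. The argument for $L(x)$ is symmetric.

(c) The vector $z=\max\{L(x),p^*\}$ is a subsolution above $p^*$, so it is optimal by (a). Hence $\lambda(x)\le z$, and (a) shows that $\lambda(x)$ is optimal. Symmetrically, $\mu(x)$ is optimal. Since $U(x)$ is a supersolution above $L(x)$, we have $\lambda(x)\le U(x)$. As $\lambda(x)$ is a subsolution, this gives $\lambda(x)\le\mu(x)$. The other two inequalities hold by definition.

Q.E.D.

The difference $\mu(x)-\lambda(x)$ is constant on each cluster, and it is zero on the cluster of $d$.

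## 3. PARALLEL ITERATIVE ALGORITHMS

### 3.1. Relaxation

Each $\varphi_{ij}$ is nondecreasing and has a zero. Hence $\{t\mid g_i(t;p)=0\}$, the set of minimizers of $q$ along the $i$-th price, is a nonempty closed interval. Let $\hat F_i(p)$ be its point nearest to $p_i$. Then

$$p_i<z\le\hat F_i(p)\ \Longrightarrow\ g_i(z;p)\le0\ \text{ and }\ g_i(t;p)<0\text{ for all }t<z.\tag{3.1}$$

Moreover, for every $s\in R^n$,

$$p\le s\ \text{ and }\ g_i(s)\ge0\ \Longrightarrow\ \hat F_i(p)\le s_i.\tag{3.2}$$

Indeed, if $\hat F_i(p)>s_i$, then (3.1) gives $g_i(s_i;p)<0$, whereas $g_i(s_i;p)\ge g_i(s)$.

### 3.2. Admissible mappings

The following notion plays the part of the submappings and supermappings of [ESMG96], on the whole of $P$.

**Definition 3.1.** A mapping $\check F:P\to P$ is *admissible* if the following hold for each $i\neq d$:

- $\check F_i(p)$ lies in the closed interval with ends $p_i$ and $\hat F_i(p)$;
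- along any bounded sequence of vectors $p$, $\check F_i(p)-p_i\to0$ implies $g_i(p)\to0$.

**Proposition 3.1.** The following mappings are admissible.

(a) Relaxation: $\check F_i(p)=p_i+\theta(\hat F_i(p)-p_i)$, for a fixed $\theta\in(0,1]$.

(b) Inexact line search: $\check F_i(p)$ lies between $p_i$ and $\hat F_i(p)$, and $|g_i(\check F_i(p);p)|\le\delta|g_i(p)|$ for a fixed $\delta\in[0,1)$.

(c) Gradient type mappings: one or more steps $t\leftarrow t-g_i(t;p)/\alpha$ from $t=p_i$. Here the costs are strongly convex with modulus $1/\beta$, and $\alpha$ is $\beta$ times the largest degree.

*Proof:* In (a) we have $g_i(p)=g_i(p)-g_i(\hat F_i(p);p)$. In (b) we have $(1-\delta)|g_i(p)|\le|g_i(p)-g_i(\check F_i(p);p)|$. Both cases follow from the uniform continuity of $g_i$ on bounded sets.

In (c), the function $g_i(\cdot\,;p)$ is Lipschitz with constant $\alpha$. Each step therefore moves toward $\hat F_i(p)$ without passing it, and $|\check F_i(p)-p_i|\ge|g_i(p)|/\alpha$.

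Q.E.D.

### 3.3. Asynchronous iterative algorithms with flexible communication

We give each update, partial or complete, its own index $k$. Simultaneous updates are listed one after another, each with the data it actually used, so no generality is lost.

**Definition 3.2.** Let the sets $T^i$, $i\in N-\{d\}$, partition $\{1,2,\dots\}$. An *asynchronous iteration with flexible communication*, or simply an *iteration*, is a sequence $\{p(k)\}$ in $P$ with the following properties. At time $k\in T^i$ only $p_i$ may change, and

$$p_i(k)=p_i(k-1)+\theta(k)\big(\hat F_i(v(k))-p_i(k-1)\big),\qquad0\le\theta(k)\le1,\tag{3.3}$$

where the vector $v(k)$ of the values read is given by

$$v_j(k)=p_j(\tau^i_j(k)),\qquad0\le\tau^i_j(k)\le k-1,\qquad\tau^i_i(k)=k-1.\tag{3.4}$$

In addition, for every $i\ne d$:

$$T^i\text{ is infinite, and }\tau^i_j(k)\to\infty\text{ along }T^i\text{ for all }j;\tag{3.5}$$

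$$\text{if }p_i(k)\text{ converges, then }\ \liminf_{k\in T^i}g_i(v(k))\le0\le\limsup_{k\in T^i}g_i(v(k)).\tag{3.6}$$

The iteration is *generated by* $\check F$ if $p_i(k)=\check F_i(v(k))$ whenever $k\in T^i$. Its messages are *in order* if every $\tau^i_j$ is nondecreasing on $T^i$.

By (3.2) and induction, (3.3) and (3.4) alone imply

$$L(p(0))\le p(k)\le U(p(0))\quad\text{for all }k.\tag{3.7}$$

**Remark 3.1.** Condition (3.6) says that a price does not stall. It is necessary for convergence to a point of $P^*$, since such convergence implies $g_i(v(k))\to0$.

It holds if $\check F$ is admissible and, for infinitely many $k\in T^i$, the price $p_i$ takes the value $\check F_i(v(k))$ at time $k$ or later. Indeed, if $p_i$ converges, then $\check F_i(v(k))-v_i(k)\to0$ along these times, and $v(k)$ is bounded by (3.7). Any number of partial updates may thus be sent while $\check F_i$ is being evaluated.

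**Remark 3.2.** The iterations of [ESMG96, Definition 3.4] satisfy Definition 3.2. Part A of the Appendix of that paper gives (3.3), and its continuity hypothesis yields $g_i(v(k))\to0$ in part C.

### 3.4. Convergence results

**Definition 3.3.** A cluster $C$ is *coherent* for an iteration if there is $\rho\in(0,1]$ such that

$$\prod_{t\in T^j,\ \tau^i_j(k)<t<k}(1-\theta(t))\ge\rho\tag{3.8}$$

for all adjacent $i,j\in C$ and all sufficiently large $k\in T^i$.

This condition limits the amount of relaxation performed at $j$ while one of its values travels to $i$. It holds if there are no delays inside $C$, since the product is then empty. A cluster with one node is always coherent.

**Proposition 3.2.** Let $\{p(k)\}$ be an iteration with any starting point $x\in P$.

(a) The componentwise limits $p^-=\liminf p(k)$ and $p^+=\limsup p(k)$ belong to $P^*$, and $\lambda(x)\le p^-\le p^+\le\mu(x)$.

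(b) If every floating cluster on which $\lambda(x)$ and $\mu(x)$ differ is coherent, then $p(k)$ converges to a point of $P^*$.

*Proof:* see Appendix, parts A and B.

By (a), a price whose optimal value is unique always converges to that value, whatever the other prices do. The next result determines exactly the starting points for which convergence is guaranteed.

**Proposition 3.3.** Let $x\in P$ and let $\check F$ be any admissible mapping. The following statements are equivalent.

(i) $\lambda(x)$ and $\mu(x)$ agree on every floating cluster with at least two nodes.

(ii) Every iteration starting from $x$ converges to a point of $P^*$.

(iii) $f(p(k))\to f^*$ for every iteration starting from $x$ and generated by $\check F$.

*Proof:* Proposition 3.2(b) shows that (i) implies (ii), and (ii) implies (iii) by continuity. For the remaining implication, see Appendix, part D.

**Corollary 3.1.**

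(a) If $x$ is a subsolution, every iteration starting from $x$ converges to $U(x)$, which is the least optimal solution above $x$. If its messages are in order, the iteration is nondecreasing.

(b) If $P^*$ has a least element $\underline p$, every iteration starting from any $x\le\underline p$ converges to $\underline p$.

*Proof:* In (a) we have $L(x)=x$. Hence $U(x)=\lambda(x)$ is optimal, and $\mu(x)=U(x)$. In (b) we have $\mu(x)\le U(x)\le\underline p\le\lambda(x)$. Both limits follow from Proposition 3.2(a).

For monotonicity, we show by induction that $p_i(k)\ge p_i(k-1)$ and $g_i(p_i(k);v(k))\le0$ for $k\in T^i$. If $k$ is the first element of $T^i$, then $g_i(v(k))\le g_i(x)\le0$. Otherwise let $l$ be the preceding element. Then $v(k)\ge v(l)$ and $v_i(k)=p_i(l)$, so $g_i(v(k))\le g_i(p_i(l);v(l))\le0$. In both cases (3.3) and (3.1) complete the induction.

Q.E.D.

Corollary 3.1 contains Proposition 3.4 of [ESMG96], where $x$ is a subsolution, $x\le\underline p$, $P^*$ is compact, and messages are in order.

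## 4. IMPLEMENTATION

### 4.1. Assignment of the nodes to processors

An *assignment* is a partition of $N-\{d\}$ into blocks, one for each processor. An iteration *respects* the assignment if $\tau^i_j(k)=k-1$ whenever $i$ and $j$ are in the same block. In other words, each processor updates its prices one at a time, in any order, and uses their current values. Between processors only (3.4) and (3.5) are required.

**Proposition 4.1.** Fix an assignment and an admissible mapping $\check F$. The following statements are equivalent.

(i) Every floating cluster is contained in one block.

(ii) Every iteration that respects the assignment converges to a point of $P^*$, whatever its starting point.

(iii) $f(p(k))\to f^*$ for every iteration that respects the assignment, is generated by $\check F$, and has its messages in order.

If (i) fails, then (iii) fails for starting points arbitrarily close to $P^*$.

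*Proof:* Under (i), all floating clusters are coherent with $\rho=1$, so Proposition 3.2(b) gives (ii). Clearly (ii) implies (iii). For the rest, see Appendix, part E.

With one node per processor, the criterion is that every floating cluster be a single node. It holds trivially when there is one processor or when the solution is unique. These are the situations of [BHT87] and [BeE87], respectively.

### 4.2. Divided clusters

When a floating cluster has to be divided, it is enough to restrict the computation inside that cluster.

**Proposition 4.2.** Let an iteration respect an assignment, and let $\bar\theta<1$ and $B$ be constants. Suppose that the following hold in each floating cluster $C$ that meets several blocks:

- $\theta(k)\le\bar\theta$ at all updates of nodes of $C$;
- for adjacent $i,j\in C$ and $k\in T^i$, node $j$ is updated at most $B$ times between $\tau^i_j(k)$ and $k$.

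Then the iteration converges to a point of $P^*$.

*Proof:* The divided floating clusters satisfy (3.8) with $\rho=(1-\bar\theta)^B$, and the other floating clusters satisfy it with $\rho=1$. Apply Proposition 3.2(b).

Q.E.D.

In [TBT90], damping and bounded delays are imposed on the whole network, and the time between updates is bounded as well.

## 5. EXAMPLES

### 5.1. A network with three nodes

Take nodes $1,2,d$, arcs $(1,2)$ and $(1,d)$, zero supplies, and $c_{1d}(f)=|f|+f^2/2$.

If $c_{12}(f)=f^2/2$, then $P^*$ is given by $p_1=p_2\in[-1,1]$, and $\{1,2\}$ is a floating cluster. Let $|x_1|,|x_2|\le1$. There are optimal vectors above and below $x$, so $U(x)$ and $L(x)$ are optimal by Proposition 2.2(a). On the cluster, $\lambda(x)$ therefore equals $\min\{x_1,x_2\}$ and $\mu(x)$ equals $\max\{x_1,x_2\}$. Convergence from such a point is guaranteed only if $x_1=x_2$. It is guaranteed from every point if both nodes are on one processor.

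If instead $c_{12}(f)=|f|+f^2/2$, then $P^*$ is given by $|p_1|\le1$ and $|p_1-p_2|\le1$. The optimal set is larger, but each cluster is now a single node. All iterations converge from all starting points.

### 5.2. Traffic networks

The clusters depend on $f^*$, but the criterion can sometimes be checked from the data alone.

**Proposition 5.1.** In addition to Assumptions 2.1 and 2.2, let $b_i\ge0$ for $i\ne d$. Suppose that each $c_{ij}$ is finite exactly on an interval $[0,a_{ij})$, with $0<a_{ij}\le\infty$, is differentiable on $(0,a_{ij})$, and has a positive right derivative at $0$. Then every iteration converges to a point of $P^*$, from every starting point.

*Proof:* If $f^*_{ij}>0$, then $p_i-p_j=c'_{ij}(f^*_{ij})>0$ on $P^*$. Arcs with positive flow therefore form no directed cycle, and each of them has both ends in one cluster. A node other than $d$ that receives flow also sends flow. Following such arcs must thus lead to $d$, so no arc of a floating cluster carries flow.

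Let $i$ and $j$ be adjacent nodes of a floating cluster. For those arcs that exist, $\nabla c^*_{ij}(t)=0$ when $t\le c'_{ij}(0+)$, and $\nabla c^*_{ji}\ge0$. Hence $u_{ij}>0$. The numbers $u_{ij}$ sum to zero along a cycle of rigid pairs, so a floating cluster contains no such cycle. By Proposition 2.1(a) it is a single node, and Proposition 3.3 applies.

Q.E.D.

Here $P^*$ need not even be bounded. For instance, the price of an unused node $i\ne d$ with no incoming arc can be lowered at will.

## 6. CONCLUSIONS

For updates that neither pass the nearest minimizer nor stall, the only obstacle to convergence is delayed communication inside a floating cluster. This gives necessary and sufficient conditions on the starting point and on the assignment of nodes to processors.

The results give no rate of convergence. The necessity in Proposition 4.1 holds even when messages are in order, whereas our proof of necessity in Proposition 3.3 uses messages out of order. For iterations with messages in order, we have only shown that the condition on an individual starting point is sufficient.

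## 7. APPENDIX: PROOFS OF PROPOSITIONS 3.2, 3.3 AND 4.1

A *run* is a finite or infinite sequence satisfying (3.3) and (3.4). Runs are bounded by (3.7). An infinite run generated by an admissible mapping satisfies (3.6) at each node that is updated infinitely often, by Remark 3.1.

### A.) Proof of Proposition 3.2(a)

**Lemma 7.1.** In an infinite run, let node $i$ be updated infinitely often and satisfy (3.6). Let $z=\limsup p_i(k)$, and let $y\in R^n$ satisfy $y_j\ge\limsup_{k\in T^i}v_j(k)$ for $j\ne i$. Then $g_i(z;y)\le0$.

Symmetrically, if $z=\liminf p_i(k)$ and $y_j\le\liminf_{k\in T^i}v_j(k)$ for $j\neq i$, then $g_i(z;y)\ge0$.

*Proof:* Suppose that $g_i(z;y)>0$ in the first case. By continuity and monotonicity there are $\epsilon,\eta>0$ such that, for all large $k\in T^i$,

$$g_i(t;v(k))\ge\eta\quad\text{whenever }t\ge z-\epsilon.$$

By (3.1), no late update raises $p_i$ to a value at or above $z-\epsilon$. If $p_i$ were below $z-\epsilon$ at a late time, it would stay below, contrary to the definition of $z$. So $p_i(k)$ is eventually at least $z-\epsilon$ and nonincreasing. It then converges, while $g_i(v(k))\ge\eta$ for all large $k\in T^i$. This contradicts (3.6).

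Q.E.D.

For an iteration, (3.5) and Lemma 7.1 show that $p^+$ is a subsolution and $p^-$ a supersolution. Since $p^-\le p^+$, both are optimal by Proposition 2.2(a). By (3.7), we have $p^+\le U(x)$ and $p^-\ge L(x)$. Hence $p^+\le L(U(x))$ and $p^-\ge U(L(x))$.

Q.E.D.

### B.) Proof of Proposition 3.2(b)

Suppose that $w=p^+-p^-$ is not zero. By part A, $w$ is constant on each cluster.

*Step 1: choice of a cluster.* If $(j,i)$ is tight at $p^+$, then $p^+_j-p^+_i=u_{ji}\ge p^-_j-p^-_i$, so $w_j\ge w_i$. By Proposition 2.1(a), the pairs tight at $p^+$ induce an acyclic graph on the clusters. Go backward in this graph from a cluster on which $w>0$. We reach a cluster $C$ on which $w$ has a value $\omega>0$, and which no tight pair enters. Hence there is $\delta>0$ with

$$p^+_j-p^+_i+2\delta\le u_{ji}\quad\text{for all }i\in C,\ j\in N_i-C.\tag{7.1}$$

Since $w\le\mu(x)-\lambda(x)$, the cluster $C$ is floating, and it is coherent by hypothesis.

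For $j\in C$ and a time $r$, put

$$\sigma_j(r)=\min\Big(\{r\}\cup\{\tau^i_j(k)\mid i\in C\cap N_j,\ k\in T^i,\ k>r\}\Big).$$

This function of $r$ is nondecreasing, and it tends to infinity by (3.5). The interval $[\sigma_j(r),r]$ covers all past values of $p_j$ that adjacent nodes of $C$ have yet to read. Define

$$H_j(r)=\max_{\sigma_j(r)\le t\le r}p_j(t)-p^+_j,\qquad h_j(r)=\min_{\sigma_j(r)\le t\le r}p_j(t)-p^-_j.$$

The definitions give two facts.

- (F1) If $H_j(r)>H_j(r-1)$, then update $r$ raises $p_j$ to $p^+_j+H_j(r)$. If $h_j(r)<h_j(r-1)$, then update $r$ lowers $p_j$ to $p^-_j+h_j(r)$.
- (F2) If $i,j\in C$ are adjacent and $r\in T^i$, then $p^-_j+h_j(r-1)\le v_j(r)\le p^+_j+H_j(r-1)$.

We shall show that at every late time some node of $C$ has a value near its upper limit, and that this keeps all nodes of $C$ away from their lower limits.

*Step 2: $H(r)=\max_{j\in C}H_j(r)$ is nonnegative for all large $r$.* Take $r$ so large that $v(r)\le p^++\delta\mathbf 1$, and put $\eta=\max\{H(r-1),-\delta\}$. Suppose that $H_i(r)>\eta$ for some $i\in C$. By (F1) and (3.1),

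$$\sum_{j\in N_i}\varphi_{ij}\big(p^+_i+\eta-v_j(r)\big)<0.$$

For $j\in C$, the argument of $\varphi_{ij}$ is at least $p^+_i-p^+_j$ by (F2), so the term is nonnegative. For $j\notin C$, the argument is at least $p^+_i-p^+_j-2\delta$, so the term is nonnegative by (7.1) and (2.3). This is a contradiction.

Thus $\max\{H(r),-\delta\}$ is eventually nonincreasing. Its upper limit is nonnegative, because $H(r)\ge p_i(r)-p^+_i$ for $i\in C$. The claim follows.

*Step 3: for each $j\in C$,*

$$\limsup_{r\to\infty}\big(H_j(r)-h_j(r)\big)\le-\rho\omega.\tag{7.2}$$

Fix $\epsilon>0$ and put $Y(t)=p^+_j+\epsilon-p_j(t)$. For large $t$ we have $0\le Y(t)\le\omega+2\epsilon$ and $v(t)\le p^++\epsilon\mathbf 1$. Since $g(p^++\epsilon\mathbf 1)=0$, (3.2) gives $\hat F_j(v(t))\le p^+_j+\epsilon$. Hence

$$Y(t)\ge(1-\theta(t))\,Y(t-1)\quad\text{for all large }t\in T^j.$$

Let $r$ be large and $\sigma_j(r)\le t<t'\le r$. Then $\sigma_j(r)=\tau^i_j(k)$ for some $i\in C\cap N_j$ and $k>r$, so (3.8) gives $Y(t')\ge\rho Y(t)$. Consequently

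$$p_j(t')-p_j(t)=Y(t)-Y(t')\le(1-\rho)(\omega+2\epsilon).$$

The mirror argument gives the same bound for $p_j(t)-p_j(t')$. The range of $p_j$ over $[\sigma_j(r),r]$ has length $H_j(r)-h_j(r)+\omega$. Letting $\epsilon$ tend to zero, we obtain (7.2).

*Step 4: propagation along rigid pairs.* We claim that for each $\epsilon>0$ there is $\epsilon'\in(0,\epsilon/2]$ such that, for all rigid pairs $(i,j)$ of $C$ and all large $r$,

$$H_i(r-1)<-\epsilon'\le H_i(r)\ \Longrightarrow\ H_j(r-1)\ge-\epsilon,\tag{7.3}$$

$$h_j(r-1)>\epsilon'\ge h_j(r)\ \Longrightarrow\ h_i(r-1)\le\epsilon.\tag{7.4}$$

We have $\varphi_{ij}(u_{ij}+\epsilon/2)>0$, and $p^+$ and $p^-$ are optimal. By continuity we can choose $\epsilon'$ so small that, for all these pairs,

$$\varphi_{ij}(u_{ij}+\epsilon/2)+\sum_{m\in N_i-\{j\}}\varphi_{im}(p^+_i-p^+_m-2\epsilon')>0,\tag{7.5}$$

$$-\varphi_{ij}(u_{ij}+\epsilon/2)+\sum_{m\in N_j-\{i\}}\varphi_{jm}(p^-_j-p^-_m+2\epsilon')<0.\tag{7.6}$$

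Take $r$ so large that $p^--\epsilon'\mathbf 1\le v(r)\le p^++\epsilon'\mathbf 1$.

Suppose that (7.3) fails. By (F1), update $r$ raises $p_i$ to at least $p^+_i-\epsilon'$. By (F2), $v_j(r)<p^+_j-\epsilon$. Since $p^+_i-p^+_j=u_{ij}$, the number $g_i(p_i(r);v(r))$ is at least the left side of (7.5). This contradicts (3.1).

Suppose that (7.4) fails. Then update $r$ lowers $p_j$ to at most $p^-_j+\epsilon'$, while $v_i(r)>p^-_i+\epsilon$. Since $p^-_i-p^-_j=u_{ij}$, (2.2) shows that $g_j(p_j(r);v(r))$ is at most the left side of (7.6). This contradicts the mirror image of (3.1).

*Step 5: the contradiction.* Put $\epsilon_0=\rho\omega/3$. For $m\ge1$, let $\epsilon_m$ be the number $\epsilon'$ given by Step 4 for $\epsilon=\epsilon_{m-1}$. For $i,j\in C$ define

$$E_m(i,j)=\{r\mid H_i(r)\ge-\epsilon_m\ \text{ and }\ h_j(r)\le\epsilon_m\}.$$

We prove by induction on $m$ that $E_m(i,j)$ is finite whenever a path of at most $m$ rigid pairs leads from $i$ to $j$. For $i=j$ this follows from (7.2) for every $m$, and this includes the case $m=0$.

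Let $i\ne j$. Let $i'$ be the node after $i$ on the path, and $j'$ the node before $j$. By the definition of $p^-_i$, we have $h_i(r)\le\epsilon_0$ infinitely often. Since $E_0(i,i)$ is finite, $H_i(r)<-\epsilon_0$ infinitely often. The complement of $E_m(i,j)$ is therefore infinite.

If $E_m(i,j)$ were also infinite, there would be infinitely many $r\in E_m(i,j)$ with $r-1\notin E_m(i,j)$. For each large such $r$, one of two cases occurs.

- $H_i(r-1)<-\epsilon_m$. By (F1), $r\in T^i$. Hence $r\notin T^j$, and $h_j(r-1)\le h_j(r)\le\epsilon_m$. By (7.3), $r-1\in E_{m-1}(i',j)$.
- $h_j(r-1)>\epsilon_m$. By (F1), $r\in T^j$. Hence $r\notin T^i$, and $H_i(r-1)\ge H_i(r)\ge-\epsilon_m$. By (7.4), $r-1\in E_{m-1}(i,j')$.

Both $E_{m-1}(i',j)$ and $E_{m-1}(i,j')$ are finite by the induction hypothesis. This completes the induction.

By Proposition 2.1(a), $E_n(i,j)$ is now finite for all $i,j\in C$. On the other hand, fix $j\in C$. We have $h_j(r)\le\epsilon_n$ infinitely often. By Step 2, each large such $r$ belongs to $E_n(i,j)$ for some $i\in C$. This contradiction shows that $p^-=p^+$.

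Q.E.D.

### C.) Runs with frozen data

The two constructions below use the following lemma.

**Lemma 7.2.** Let $\gamma\in P^*$, and let $D\subset N-\{d\}$ be nonempty. For each $j\notin D$, let $y_j\ge\gamma_j$ be a value taken by $p_j$ in a given finite run. Continue the run by updating the nodes of $D$ cyclically with an admissible mapping, reading current prices in $D$ and the values $y_j$ elsewhere. Then $\liminf p_i(k)\ge\gamma_i$ for every $i\in D$ whose cluster is not contained in $D$.

Symmetrically, if $y_j\le\gamma_j$ for all $j\notin D$, then $\limsup p_i(k)\le\gamma_i$ for these nodes.

*Proof:* Put $z_j=\liminf p_j(k)$ for $j\in D$, and $z_j=y_j$ otherwise. By Lemma 7.1, $g_m(z)\ge0$ for $m\in D$. Let $S=\{m\mid z_m<\gamma_m\}$, which is a subset of $D$. The terms of (2.2) with both nodes in $S$ cancel in pairs, so

$$0\le\sum_{m\in S}g_m(z)=\sum_{m\in S}\ \sum_{j\in N_m-S}\varphi_{mj}(z_m-z_j).$$

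In every term on the right, $z_m-z_j<\gamma_m-\gamma_j$, so the term is nonpositive.

Suppose that $i\in S$. Its cluster meets both $S$ and $N-S$, so there is a rigid pair $(j,m)$ with $j\notin S$ and $m\in S$. For this pair $z_j-z_m>u_{jm}$, and the corresponding term is negative by (2.3). This is a contradiction.

Q.E.D.

### D.) Proof that (iii) implies (i) in Proposition 3.3

Suppose that $\mu(x)-\lambda(x)$ has a value $\kappa>0$ on a floating cluster $C$ with at least two nodes. The vectors

$$\gamma(t)=\tfrac{1-t}{2}\,\lambda(x)+\tfrac{1+t}{2}\,\mu(x),\qquad-1\le t\le1,$$

are optimal, and their components in $C$ are strictly increasing in $t$. Choose $1>t_0>t_1>\dots>1/2$. We construct a run generated by $\check F$ in finite rounds. During round $m$, each $p_j$ with $j\in C$ will take a value at least $\gamma_j(t_m)$ and a value at most $\gamma_j(-t_m)$.

*Round 0.* Start from $x$ and update the nodes of $N-\{d\}$ cyclically. Let each node read the largest value taken so far by each other price.

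If this were continued forever, the values read would converge to the components of $M=\sup_kp(k)$. Lemma 7.1 would give $g_i(M)\ge g_i(\liminf p_i(k);M)\ge0$ for $i\ne d$. Thus $M$ is a supersolution above $x$, and $M\ge U(x)\ge\mu(x)$. We can therefore stop at a finite time by which each $p_j$, $j\in C$, has taken a value at least $\gamma_j(t_0)$.

Next, let each node read the smallest values taken since time $0$. By the mirror argument, the infimum of the resulting infinite run is a subsolution below $x$. It is therefore below $L(x)\le\lambda(x)$. We stop once each $p_j$, $j\in C$, has taken a value at most $\gamma_j(-t_0)$.

*Round $m\ge1$.* For each $i\in C$ in turn, apply Lemma 7.2 with

$$D=\{i\}\cup\big(N-(C\cup\{d\})\big),\qquad\gamma=\gamma(t_{m-1}).$$

For $j\in C-\{i\}$, take as $y_j$ the high value produced in round $m-1$, and take $y_d=0$. Since $C\not\subset D$, we have $p_i\ge\gamma_i(t_m)$ after a finite, positive number of cycles. We then pass to the next node of $C$.

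Go through $C$ a second time, using the low values of round $m-1$ and $\gamma=\gamma(-t_{m-1})$. This brings each $p_i$, $i\in C$, to at most $\gamma_i(-t_m)$.

Round $m$ updates every node other than $d$, and it reads only values from rounds $m-1$ and $m$. Hence (3.5) holds, and the run is an iteration.

Let $i$ be the node of $C$ treated first in each round, and let $(i,j)$ be a rigid pair. Consider any round $m\ge2$, just after $i$ has been raised. Then $p_i\ge\gamma_i(1/2)$, while $p_j\le\gamma_j(-1/2)$ still holds from the preceding round. Therefore

$$\varphi_{ij}(p_i(k)-p_j(k))\ge\varphi_{ij}(u_{ij}+\kappa/2)>0$$

for infinitely many $k$. The left side would tend to zero if $f(p(k))\to f^*$, so (iii) fails.

Q.E.D.

### E.) Proof that (iii) implies (i) in Proposition 4.1

Let a floating cluster $C$ meet several blocks. Let $K$ be its intersection with one of them, and put $K'=C-K$. By Proposition 2.1(b), there are $p^\circ\in P^*$ and an arbitrarily small $\delta_0>0$ such that $p^\circ+t\mathbf 1_C\in P^*$ for $|t|\le\delta_0$. Choose $\delta_0>\delta_1>\dots>\delta_0/2$, and start from

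$$p(0)=p^\circ+\delta_0\mathbf 1_K-\delta_0\mathbf 1_{K'}.$$

By (3.7), every run stays between $p^\circ-\delta_0\mathbf 1_C$ and $p^\circ+\delta_0\mathbf 1_C$. The prices outside $C$ therefore never change.

We again proceed in rounds, using $\check F$ for all updates. Suppose that round $m$ begins at time $k_m$, with $p-p^\circ\ge\delta_m$ on one of the sets $K,K'$ and $p-p^\circ\le-\delta_m$ on the other. This holds for $m=0$. During the round, the nodes of each of these sets read the prices of the other set as they were at time $k_m$. All other reads are current.

First update $K$ cyclically. Apply Lemma 7.2 with $D=K$ and $\gamma=p^\circ\pm\delta_m\mathbf 1_C$, where the sign is that of $p(k_m)-p^\circ$ on $K'$. After finitely many cycles, $p-p^\circ$ has that sign and absolute value at least $\delta_{m+1}$ throughout $K$. Treat $K'$ in the same way, and then update each node outside $C\cup\{d\}$ once. The two sets have exchanged signs, and round $m+1$ can begin.

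The resulting run is an iteration. It respects the assignment, because no block meets both $K$ and $K'$, and its messages are in order. By Proposition 2.1(a), there is a rigid pair $(i,j)$ with $i\in K$ and $j\in K'$. For every even $m$,

$$\varphi_{ij}(p_i(k_m)-p_j(k_m))\ge\varphi_{ij}(u_{ij}+\delta_0)>0.$$

Hence the flows do not converge to $f^*$.

Q.E.D.
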